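# Lyapunov and Sylvester equations: When exact quadrature keeps up with ADI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadrature framework of Bertram and Faßbender, the Runge-Kutta methods that keep the residual of rank one reproduce the ADI iteration. We study what can be achieved if the underlying differential equations are integrated exactly, so that the approximation is a weighted sum of $N$ snapshots with freely chosen times and weights. In the worst case over a spectral set, the geometric convergence rate is never better than that of ADI with optimal shifts. For real Lyapunov equations, regular spectral sets without holes, and rules with nonnegative times and subexponential total weight, the ADI rate can be reached if and only if the set is convex. On nonconvex sets the loss can be arbitrarily large, even for complex times and weights. For Sylvester equations with disjoint convex spectral sets we determine the exact rate of the best rules with complex times and weights.

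## 1. Introduction

For a stable matrix $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the Lyapunov equation
$$A\mathcal P+\mathcal PA^{\mathsf T}+bb^{\mathsf T}=0\tag{1.1}$$
is solved by the Gramian $\mathcal P=\int_0^\infty h(t)h(t)^{\mathsf T}\,dt$, where $h(t)=e^{At}b$. Besides (1.1) we treat the Sylvester equation
$$A\mathcal Y-\mathcal YB=fg^{\mathsf T}.\tag{1.2}$$
Low rank methods for both are surveyed in [17].

Bertram and Faßbender [1] apply Runge-Kutta methods to the system $h'=Ah$, $P'=hh^{\mathsf T}$. They show that the methods which preserve the rank-one residual are equivalent to the ADI iteration, and they note that the iterates then in general leave the trajectory of the system. The opposite choice is to follow the trajectory exactly. It leads to the empirical Gramians
$$P_N=\sum_{j=1}^N\delta_j\,h(t_j)h(t_j)^{\mathsf T},\tag{1.3}$$
see [12, 14]. Both (1.3) and $N$ ADI steps give a factor with $N$ columns. We ask which of the two is more accurate when times, weights and shifts are chosen optimally. Only columns are counted, so the snapshots are treated as free.

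For spectra in a real interval the two geometric rates coincide. The upper bound follows from the exponential sums of Braess and Hackbusch [3], see also [11]. The lower bound follows from Moussa's theorem [13] on low rank approximation of the Cauchy kernel over separated real sets. For complex spectra, sinc quadrature gives upper bounds [9], and quadratures for whole classes of normal systems are constructed in [20]. We know of no published result that identifies the spectral sets on which (1.3) can compete with ADI.

Let the spectrum of $-A$ lie in a compact set $E$ in the open right half-plane, symmetric about the real axis. Assume that $E$ is regular for the Dirichlet problem and has connected complement. In the worst case over normal $A$, the residual of optimal ADI is $e^{-m(E)N+o(N)}$, where $m(E)$ is a conformal modulus. We prove the following.

* No rule (1.3) has a better rate, even with complex times and weights.
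* If $E$ is not convex, there are $c>0$ and $\theta<1$ such that every rule with times $t_j\ge0$ has a worst-case residual of at least $cN^{-4}(1+\sum|\delta_j|)^{-1}e^{-\theta m(E)N}$.
* If $E$ is convex, the ADI rate is attained with positive times and positive weights of total size $e^{o(N)}$.

Convexity is therefore the exact dividing line for rules with nonnegative times and subexponential total weight. For (1.2) with disjoint convex spectral sets, and with complex times and weights allowed, we show that the best rate is the ADI rate of a symmetrized pair of sets.

Section 2 reduces the question to scalar approximation. Section 3 treats the Lyapunov equation, first the lower bounds and then the construction for convex sets. Section 4 extends the construction to the Sylvester equation, and Section 5 lists what remains open.

## 2. Preliminaries

The open right half-plane is $\mathbb C_+$. We write $E+E'=\{x+y: x\in E,\ y\in E'\}$ and $\|\rho\|_S=\max_S|\rho|$. A nonempty compact set is *regular* if its complement is regular for the Dirichlet problem. Finite unions of continua that are not points are regular. A compact set $E\subset\mathbb C_+$ is *admissible* if it is regular, symmetric about the real axis, and has connected complement. Positive constants $c$ and $\kappa$ never depend on $N$.

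### 2.1. Quadrature with the exact flow

A *rule* consists of $N$ times $t_j\in\mathbb C$ and $N$ weights $\delta_j\in\mathbb C$. Applied to the differential equations of [1, Sec. 4], it approximates the solution of (1.2) by
$$Y_N=-\sum_{j=1}^N\delta_j\,e^{At_j}fg^{\mathsf T}e^{-Bt_j}.$$
For $B=-A^{\mathsf T}$ and $f=-g=b$ this is (1.3). With $\mathcal SY=YB-AY$, the residual is
$$AY_N-Y_NB-fg^{\mathsf T}=-\rho(\mathcal S)(fg^{\mathsf T}),\qquad \rho(z)=1-z\sum_{j=1}^N\delta_je^{-t_jz}.$$

Let $A$ and $B$ be normal with $\sigma(-A)\subset E$ and $\sigma(B)\subset E'$. Then the Frobenius norm of the residual is at most $\|\rho\|_{E+E'}\|f\|\|g\|$, and complex scalars $A,B$ attain this bound. For (1.1) we have $E'=E$. In that case the bound is attained up to a factor $4$ by a real normal $A$ with $\sigma(-A)=\{x,\bar x,y,\bar y\}$, if all spectral components of $b$ have equal modulus.

We therefore study
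$$\varepsilon_N(S)=\inf\|\rho\|_S,$$
where the infimum is over all rules with $N$ terms. A sequence of rules, one for each $N$, is called *stable* if $t_j\ge0$ and $\sum_j|\delta_j|\le e^{o(N)}$.

### 2.2. The ADI method

Let $E,E'$ be regular with $0\notin E+E'$. The optimal worst-case residual of $N$ ADI steps is the Zolotarev number
$$Z_N(E,E')=\inf_r\frac{\max_E|r|}{\min_{-E'}|r|},$$
where $r$ runs over the rational functions of degree at most $N$.

Let $u$ be continuous on the Riemann sphere, constant on $E$ and on $-E'$, and harmonic elsewhere, with flux $2\pi$ into $E$. The *modulus* $m(E,E')$ is the difference $u|_E-u|_{-E'}$. Gonchar [6] proved
$$Z_N(E,E')\ge e^{-Nm(E,E')},\qquad \lim_{N\to\infty}Z_N(E,E')^{1/N}=e^{-m(E,E')}.\tag{2.1}$$
We abbreviate $m(E)=m(E,E)$. For admissible $E$ the limit is unchanged if the poles of $r$ are the mirror images of its zeros, as in Lyapunov ADI [16, Chp. VIII]. The modulus is continuous along decreasing sequences of compact sets.

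### 2.3. Subharmonic functions

We use two standard facts.

**(S1)** Consider a sequence of subharmonic functions $\varphi_N$ on a domain that is locally uniformly bounded above. A subsequence tends either to $-\infty$ locally uniformly, or in $L^1_{\rm loc}$ to a subharmonic function $\varphi$. In the second case $\limsup\max_K(\varphi_N-\chi)\le\max_K(\varphi-\chi)$ for compact $K$ and continuous $\chi$ [10, Thm. 4.1.9].

**(S2)** A negative subharmonic function on the sector $0<|x|<r$, $0<\arg x<\alpha$ is at most $-c|x|^{\pi/\alpha}\sin(\pi\arg x/\alpha)$ for $|x|<r/2$. Here $\alpha>2\pi$ is allowed. This is Hopf's lemma after the substitution $x\mapsto x^{\pi/\alpha}$.

## 3. Lyapunov equation

### 3.1. A lower bound for all rules

The first bound uses only the rank of the approximation. Its proof is a maximal volume argument, cf. [8].

**Theorem 1.** *Let $E,E'$ be regular with $0\notin E+E'$. Let $d_-$ and $d_+$ be the least and the largest modulus of a point of $E+E'$. Then*
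$$\varepsilon_N(E+E')\ge\frac{d_-}{d_+}\,\frac{Z_N(E,E')}{(N+1)^2}.$$

*Proof.* Choose $x_0,\dots,x_N\in E$ and $y_0,\dots,y_N\in E'$ that maximize $|\det M|$ for $M=[1/(x_i+y_k)]$. Fix $i,k$, let $\Delta_{ik}$ be the complementary minor, and put
$$r(z)=\prod_{l\ne i}(z-x_l)\Big/\prod_{l\ne k}(z+y_l).$$
If $(x_i,y_k)$ is replaced by $(x,y)$, Cauchy's formula shows that the determinant has modulus $|\Delta_{ik}|\,|r(x)|/(|r(-y)|\,|x+y|)$. By maximality, $|\det M|\ge|\Delta_{ik}|Z_N/d_+$. Hence all entries of $M^{-1}$ have modulus at most $d_+/Z_N$.

For any rule, the matrix $K=[\sum_j\delta_je^{-t_jx_i}e^{-t_jy_k}]$ is singular, and $M-K$ has the entries $\rho(x_i+y_k)/(x_i+y_k)$. Thus
$$1\le\|M^{-1}\|_2\|M-K\|_2\le(N+1)^2\,\frac{d_+}{Z_N}\,\frac{\|\rho\|_{E+E'}}{d_-}.\qquad\square$$

### 3.2. Nonconvex spectral sets

The residual of a rule depends on two eigenvalues only through their sum. A rule that is good on $E$ must therefore be good on the set of midpoints $F=\frac12(E+E)\supset E$. We show that this forces a loss unless $F=E$.

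Let $E$ be admissible and let $\omega$ be its harmonic measure in $\mathbb C_+$. Thus $\omega$ is continuous, harmonic in $\mathbb C_+\setminus E$, equal to $1$ on $E$, and equal to $0$ on the closed left half-plane and at infinity. The set $F$ is a union of translates of $\frac12E$, so it is regular. Let $\omega_F$ be its harmonic measure. Put
$$E_{1/2}=\{\omega\ge\tfrac12\},\qquad \omega^*(z)=\max_{x+y=2z}\min\{\omega(x),\omega(y)\}.$$
Envelopes of this kind come from the convexity theory of capacitary potentials [2, 4].

**Lemma 2.** *If $E$ is admissible and not convex, then $\omega_F>\frac12$ on $\frac12(E_{1/2}+E_{1/2})$.*

*Proof.* The function $\omega^*$ is continuous and satisfies $\omega^*\ge\omega$. It vanishes on the imaginary axis and at infinity, and it equals $1$ exactly on $F$. Let $U$ be the unbounded component of $\mathbb C_+\setminus F$. Then $d=\omega^*-\omega_F$ vanishes on $\partial U$ and at infinity.

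Suppose that $d$ attains its maximum over $\overline U$ at $z_0\in U$. Let $x_0,y_0$ realize $\omega^*(z_0)\in(0,1)$. Since $\omega$ has no local maximum in $\mathbb C_+\setminus E$, we have $\omega(x_0)=\omega(y_0)$. Otherwise the smaller value could be increased with $x_0+y_0$ fixed.

In conformal coordinates $\xi_1$ at $x_0$ and $\xi_2$ at $y_0$, the function $\omega-\omega^*(z_0)$ equals $\operatorname{Re}\xi_1^{k_1}$ and $\operatorname{Re}\xi_2^{k_2}$, respectively. Setting $\xi_1=\xi^{k_2}$ and $\xi_2=\xi^{k_1}$ defines holomorphic germs $x(\xi)$ and $y(\xi)$. Their midpoint $z(\xi)$ satisfies
$$\omega^*(z(\xi))\ge\omega^*(z_0)+\operatorname{Re}\xi^{k_1k_2}.$$
In particular $z(\xi)$ is not constant. Moreover,
$$\omega^*(z_0)+\operatorname{Re}\xi^{k_1k_2}-\omega_F(z(\xi))\le d(z(\xi))\le d(z_0),$$
with equality at $\xi=0$. The left side is harmonic in $\xi$, hence constant. By the open mapping theorem, $d$ is constant near $z_0$. It follows that either $d<0$ in $U$ or $d\equiv0$ in $U$.

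Assume $d\equiv0$, and let $z_1$ be a point of largest modulus in $E_{1/2}$. Every point with $\omega>\frac12$ has smaller modulus. Hence $z_1\in U$ and $\omega^*(z_1)=\frac12=\omega(z_1)$. The nonnegative harmonic function $\omega_F-\omega$ thus vanishes at $z_1$, and so throughout $U$. Consequently $\partial U\cap\mathbb C_+\subset E$. As $\mathbb C_+\setminus E$ is connected, it equals $U$, which means $F\subset E$. A closed set that contains its midpoints is convex, contrary to the assumption.

So $\omega_F>\omega^*$ in $U$, while $\omega_F=1$ on $\mathbb C_+\setminus U$. The claim follows since $\omega^*\ge\frac12$ on $\frac12(E_{1/2}+E_{1/2})$. $\square$

**Theorem 3.** *Let $E$ be admissible and not convex. There are $c>0$ and $\theta<1$, depending only on $E$, such that every rule with $N\ge1$ times $t_j\ge0$ and arbitrary complex weights satisfies*
$$\|\rho\|_{E+E}\ge\frac{c\,e^{-\theta m(E)N}}{N^4\,\bigl(1+\sum_j|\delta_j|\bigr)}.$$

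*Proof.* Let $\epsilon=\|\rho\|_{E+E}$ and $W=1+\sum|\delta_j|$. We may assume $\epsilon\le W$. The function $\rho(2z)/(1+2z)$ is bounded by $W$ in $\mathbb C_+$ and by $\epsilon$ on $F$. Let $\beta>\frac12$ be the minimum of $\omega_F$ on the compact set of Lemma 2. The two-constants theorem gives
$$\|\rho\|_{E_{1/2}+E_{1/2}}\le\kappa\,\epsilon^{\beta}W^{1-\beta}.$$

By symmetry, the potential of the pair $E,-E$ equals $\frac12m(E)\,\omega$ in $\mathbb C_+$. Hence $m(E_{1/2})=\frac12m(E)$. Theorem 1 and (2.1), applied to $E_{1/2}$, yield
$$\epsilon^\beta W^{1-\beta}\ge cN^{-2}e^{-m(E)N/2}.$$
Raising this to the power $1/\beta<2$ proves the claim with $\theta=1/(2\beta)$. $\square$

**Remark 4.** The loss can be arbitrarily large, and complex times or large weights do not prevent this. For $k\ge2$ let
$$E_k=[1,1+\tfrac1k]\cup\bigcup_{j=0}^{k-1}\bigl[2+\tfrac jk,\ 2+\tfrac jk+k^{-k}\bigr].$$
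Let $r$ be the product of $2k$ factors $(x-\alpha)/(x+\alpha)$, with $\alpha=1$ taken $k$ times and each $\alpha=2+j/k$ taken once. Then $|r|\le k^{-k}$ on $E_k$, so $m(E_k)\ge\log k$. On the other hand $E_k+E_k\supset[3,4]$, and Theorem 1 gives
$$\varepsilon_N(E_k+E_k)\ge cN^{-2}e^{-m([3/2,2])N}$$
for all $k$. At high accuracy, the number of snapshots therefore exceeds the number of ADI steps by a factor of at least $c\log k$.

### 3.3. A change of variables for convex sets

In Sections 3.3–3.5, $F$ is a compact convex set with $0\notin F$ whose boundary is analytic and has positive curvature. We do not assume symmetry, because the general case is needed in Section 4. The idea is to use the complex gradient of the ADI potential as the time variable. This is the classical hodograph transformation.

Let $m=m(F)$, and let $\Omega$ be the complement of $F\cup-F$ in the sphere. Let $u$ be the odd potential with $u=\pm m/2$ on $\pm F$, and put $\tau=2\,\partial u/\partial z$ in $\Omega$. The function $\tau$ is even and extends holomorphically across $\partial\Omega$. It is the logarithmic derivative of a conformal map of $\Omega$ onto an annulus. Its only zero in $\overline\Omega$ is therefore a double zero at infinity.

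For $\zeta\in\partial F$ the vector $\overline{\tau(\zeta)}$ is an inner normal of $F$. Convexity gives
$$\operatorname{Re}(\tau(\zeta)z)\ge\operatorname{Re}(\tau(\zeta)\zeta),\qquad \zeta\in\partial F,\ z\in F.\tag{3.1}$$

As $\zeta$ runs clockwise around $\partial F$, the argument of $\tau(\zeta)$ increases by $2\pi$, with positive derivative. Hence $\tau(\partial F)$ bounds a smooth domain $D$ that is starlike with respect to $0$. By the argument principle, $\tau$ maps $\Omega$ onto $D$ and takes each value $s$ exactly twice, at points $\pm\zeta(s)$. The function $\zeta(s)^2$ is meromorphic near $\overline D$. It has a simple pole at $0$, a simple zero at $s_*=\tau(0)$, and no other zeros or poles.

Define, up to sign,
$$v(s)=u(\zeta(s))-\operatorname{Re}(s\zeta(s)),\qquad\text{so that}\quad 2\,\partial v/\partial s=-\zeta(s).\tag{3.2}$$
This function vanishes at $0$ and at $s_*$. In suitable conformal coordinates $x$ it equals $\pm\operatorname{Im}x^{1/2}$ at $0$ and $\pm\operatorname{Re}x^{3/2}$ at $s_*$. Elsewhere it is locally harmonic with nonzero gradient. The construction rests on the following property.

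**(A)** *The zero set of $v$ contains an arc $\Gamma\subset D$ from $0$ to $s_*$.*

If $F\subset\mathbb C_+$ is symmetric about the real axis, then $u=0$ and $\tau>0$ on the imaginary axis. In this *symmetric case*, (A) holds with $\Gamma=[0,s_*]$.

**Lemma 5.** *Assume (A). There are a probability measure $\mu$ with support $\Gamma$ and continuous potential $L(s)=\int\log|s-\sigma|\,d\mu(\sigma)$, a function $V$ holomorphic near $\overline D$, and a piecewise analytic arc $\Sigma\subset D$ that prolongs $\Gamma$ from $s_*$ to a point $\ell$, such that $G=L-\operatorname{Re}V$ has the following properties.*

1. *$G=\pm v$, and $G=0$ on $\Gamma$. Near each interior point of $\Gamma$, $G$ is positive on both sides, and its harmonic continuation across $\Gamma$ is $-G$.*
2. *$G<0$ on $\Sigma\setminus\Gamma$, and $\operatorname{Re}(\ell z)>m/2$ for $z\in F$.*
3. *$G(s)+\operatorname{Re}(sz)\ge m/2$ for $s\in\partial D$ and $z\in F$.*

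*In the symmetric case one can take $\Sigma=[0,\ell]$, with $V$ real on $\Sigma$ and increasing on $[s_*,\ell]$.*

*Proof.* On $\overline D\setminus\Gamma$ choose the branch of $\zeta$ that maps $\partial D$ to $\partial F$, and let $G$ be the corresponding branch of $v$. Property 3 is then (3.1).

The branch changes sign across $\Gamma$. So the two normal derivatives of $G$ pointing away from $\Gamma$ are equal. They have modulus $|\zeta|$ and constant sign along the arc. The flux of $G$ out of $D$ is
$$\operatorname{Im}\oint_{\partial D}-\zeta\,ds=\operatorname{Im}\oint\tau(\zeta)\,d\zeta=2\pi,$$
where the last integral runs clockwise around $F$. The sign is therefore positive, which proves property 1. It also shows $\Delta G=2\pi\mu$ for the probability measure $d\mu=|\zeta||ds|/\pi$ on $\Gamma$. Thus $L-G$ is harmonic near $\overline D$, and this defines $V$.

At $s_*$ the local form of $v$ shows that $G<0$ in the sector opposite to $\Gamma$. Let $O$ be the component of $\{G<0\}\cap D$ that contains this sector. By the minimum principle, $\overline O$ contains a point $s\in\partial D$ with $G(s)<0$. By property 3, $\operatorname{Re}(sz)>m/2$ on $F$. Choose $\ell\in O$ close to $s$ and join it to $s_*$ within $O$. This gives property 2.

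In the symmetric case, $\tau$ maps the real segment from $0$ to $\partial F$ onto the real segment from $s_*$ to $\partial D$. There $G'=-\zeta<0$, so $\Sigma$ can be taken real. By symmetry $V$ can be taken real on $\Sigma$, and $V=L-G$ increases on $[s_*,\ell]$. $\square$

### 3.4. Orthogonal polynomials on the arc

Assume (A). For each $N$ choose a polynomial $p\ne0$ of degree at most $N$ with
$$\int_\Sigma p(\sigma)\,\sigma^ke^{-2NV(\sigma)}\,d\sigma=0,\qquad k=0,\dots,N-1.\tag{3.3}$$
Normalize it by $\max_\Gamma|p|e^{-NL}=1$. The maximum principle then gives $|p|\le e^{NL}$ on $\mathbb C$. Put
$$C(s)=\int_\Sigma\frac{p(\sigma)e^{-2NV(\sigma)}}{s-\sigma}\,d\sigma,\qquad y=pe^{-NV},\qquad \tilde y=Ce^{NV}.$$

Let $Q$ be monic of degree $N$, with zeros on $\Gamma$ whose normalized counting measures tend to $\mu$. Then $|Q|=e^{NL+o(N)}$ locally uniformly off $\Gamma$. By (S1), $|Q|\le e^{NL+o(N)}$ on $\Sigma$. From (3.3) we get
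$$Q(s)C(s)=\int_\Sigma\frac{Q(\sigma)p(\sigma)e^{-2NV(\sigma)}}{s-\sigma}\,d\sigma,$$
and the numerator is at most $e^{2NG+o(N)}\le e^{o(N)}$ in modulus. Hence
$$|y|\le e^{NG}\ \text{ on }\overline D,\qquad |\tilde y|\le e^{-NG+o(N)}\ \text{ locally uniformly on }\overline D\setminus\Sigma.\tag{3.4}$$

We also need a lower bound for $p$. It is an instance of the asymptotics of Stahl [18] and of Gonchar and Rakhmanov [7], whose method we are following here. In our situation there is a short proof.

**Lemma 6.** *Assume (A). Then $\frac1N\log|p|\to L$ in $L^1_{\rm loc}(\mathbb C)$.*

*Proof.* By (S1) and the normalization, every subsequence has a further subsequence with a limit $\Lambda\le L$ such that $\max_\Gamma(\Lambda-L)=0$. Suppose $\Lambda\not\equiv L$. Then $\Lambda<L$ off $\Gamma$ by the maximum principle. So $\varphi=\Lambda-\operatorname{Re}V$, the limit of $\frac1N\log|y|$, satisfies $\varphi<G$ on $D\setminus\Gamma$. We reach a contradiction by showing $\varphi<0$ on $\Gamma$.

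*Interior points of $\Gamma$.* The function $\tilde y$ continues analytically across $\Gamma$ from either side, and beyond $\Gamma$ the continuation is $\tilde y\pm2\pi iy$. Deforming $\Sigma$ shows that it is locally $O(e^{\kappa N})$. By (S1), a subsequence of $\frac1N\log|\tilde y|$, taken for the continued function, has a limit $\tilde\varphi$, possibly $-\infty$.

Let $\tilde G$ be the harmonic continuation of $G$ from the same side. Before $\Gamma$ is crossed, (3.4) gives $\tilde\varphi+\tilde G\le0$. Beyond $\Gamma$ we have
$$\tilde\varphi\le\max\{-G,\varphi\}<G=-\tilde G.$$
By the maximum principle, $\tilde\varphi+\tilde G<0$ on both sides and on $\Gamma$, where $\tilde G=0$. By (S1), both continuations are exponentially small near the given point. So is their difference $\pm2\pi iy$, and hence $\varphi<0$ at that point.

*The endpoint $0$.* Use the coordinate in which $G=\operatorname{Im}x^{1/2}$ for $0<\arg x<2\pi$. The preceding argument shows $\tilde\varphi+\operatorname{Im}x^{1/2}<0$ for small $|x|$ in the whole sector $-2\pi<\arg x<4\pi$. By (S2),
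$$\tilde\varphi\le|x|^{1/2}-c|x|^{1/6}<0\qquad\text{for }-\pi\le\arg x\le3\pi$$
and sufficiently small $|x|$. Since $\pm2\pi iy(x)=\tilde y(xe^{2\pi i})-\tilde y(x)$, the function $y$ is exponentially small on a small circle, and therefore inside it. Thus $\varphi(0)<0$.

*The endpoint $s_*$.* Use a coordinate in which $\Gamma$ is the negative axis. Applying (S2) to $\varphi-G$ on the slit disc gives $\varphi\le\kappa|x|^{3/2}-c\operatorname{Re}x^{1/2}$. The mean of the right side over a small circle is negative, so $\varphi(s_*)<0$. $\square$

### 3.5. Rules that attain the ADI rate

**Theorem 7.** *Let $F$ be as in Section 3.3 and assume (A). Then*
$$\limsup_{N\to\infty}\varepsilon_N(2F)^{1/N}\le e^{-m(F)}.$$
*In the symmetric case this bound is achieved by a stable sequence of rules with positive times and positive weights.*

*Proof.* We first choose a contour on which $p$ is not small. Let $\mathcal A$ be a bounded open neighbourhood of $\partial D$ whose closure misses $\Sigma$. Write $p=p_1p_2$, where $p_2$ is monic and collects the $k$ zeros of $p$ in $\mathcal A$. By Lemma 6, $k=o(N)$. The functions $\frac1N\log|p_1|$ are harmonic in $\mathcal A$ and tend to $L$ in $L^1_{\rm loc}$, hence locally uniformly there.

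Fix a small $\eta>0$, and let $\nu$ be the gauge function of the starlike domain $D$. Since $\nu$ is Lipschitz, on $\lambda\,\partial D$ we have $|p_2|\ge c^k\prod_a|\lambda-\nu(a)|$, where $a$ runs over the zeros of $p_2$. By Chebyshev's bound for monic polynomials, the product is at least $(\eta/4)^k$ for some $\lambda\in[1-\eta,1]$. On the contour $\gamma=\lambda\,\partial D$, (3.4) now gives
$$|\tilde y/y|\le e^{-2NG+o(N)}.\tag{3.5}$$

Define the polynomial $q(s)=\int_\Sigma\frac{p(s)-p(\sigma)}{s-\sigma}e^{-2NV(\sigma)}d\sigma$. Then $\int_\Sigma e^{-2NV(\sigma)}(s-\sigma)^{-1}d\sigma=(q+C)/p$. For entire $\chi$, Cauchy's formula yields
$$\int_\Sigma\chi\,d\sigma=\frac1{2\pi i}\oint_\gamma\chi\,e^{2NV}\frac qp\,ds+\frac1{2\pi i}\oint_\gamma\chi\,\frac{\tilde y}y\,ds.$$
If the zeros $s_j$ of $p$ are simple, the first term on the right is a sum $\sum c_j\chi(s_j)$ with at most $N$ terms. Multiple zeros can be split by an arbitrarily small perturbation of $p$ in that term, which does not affect the estimate below.

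Take $\chi(s)=e^{-2Nsz}$, $t_j=Ns_j$ and $\delta_j=Nc_j$. Then
$$\rho(2z)=e^{-2N\ell z}+\frac{Nz}{\pi i}\oint_\gamma e^{-2Nsz}\,\frac{\tilde y(s)}{y(s)}\,ds.$$
For $z\in F$, the first term is at most $e^{-mN}$ in modulus by property 2 of Lemma 5. The second is at most $e^{-mN+\kappa\eta N+o(N)}$ by (3.5) and property 3. Letting $\eta\to0$ proves the first claim.

In the symmetric case we have obtained the Gauss rule for the positive weight $e^{-2NV}$ on $[0,\ell]$. Its nodes satisfy $0<s_1<\dots<s_N<\ell$. With $s_0=0$ and $s_{N+1}=\ell$, the Chebyshev–Markov–Stieltjes inequalities [19, Thm. 3.41.1] give
$$0<c_j\le\int_{s_{j-1}}^{s_{j+1}}e^{2N(V(s_j)-V(s))}\,ds.\tag{3.6}$$
By Lemma 6 the nodes become dense in $[0,s_*]$.

We show that $s_N\to s_*$. Suppose that $s_N\ge s_*+\eta$ along a subsequence, and take $p$ real. By (3.3),
$$\int_0^\ell\frac{y(s)^2}{s_N-s}\,ds=0.$$
We have $\max_\Gamma|y|=1$ and $G\le\kappa\operatorname{dist}(\cdot,\Gamma)^{1/2}$. So (3.4) and Cauchy's estimate give $|y'|\le\kappa N^2$ on $\Gamma$, and the integral over $[0,s_*]$ is at least $cN^{-2}$. The integral over $[s_*,s_N]$ is nonnegative. The integral over $[s_N,\ell]$ is exponentially small, because $y(s_N)=0$ and both $y$ and $y'$ are exponentially small on $[s_*+\eta,\ell]$. This is a contradiction.

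Hence $\max_{j\le N}(s_j-s_{j-1})\to0$. As $V$ is Lipschitz and increases on $[s_*,\ell]$, (3.6) gives $c_j\le e^{o(N)}$ uniformly in $j$. $\square$

We can now state the result for the Lyapunov equation.

**Theorem 8.** *Let $E$ be admissible. Every sequence of rules satisfies $\liminf\|\rho\|_{E+E}^{1/N}\ge e^{-m(E)}$. A stable sequence with*
$$\lim_{N\to\infty}\|\rho\|_{E+E}^{1/N}=e^{-m(E)}$$
*exists if and only if $E$ is convex. In that case the times and weights can be chosen positive.*

*Proof.* The first claim is Theorem 1 with (2.1). Necessity of convexity is Theorem 3.

Let $E$ be convex, so that $E+E=2E$. The level curves of the exterior Green function of $E$ are analytic and have positive curvature [15, Chp. 2]. They bound symmetric convex sets $F$ that decrease to $E$, and $m(F)\to m(E)$. Apply Theorem 7 to these sets and take a diagonal sequence. $\square$

## 4. Sylvester equation

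For (1.2) the set $E+E'$ need not have an axis of symmetry through the origin. The optimal times then follow a curve in the complex plane, and we must prove that this curve exists.

### 4.1. Existence of the arc

**Lemma 9.** *Property (A) holds for every set $F$ as in Section 3.3.*

*Proof.* Exactly one arc of the zero set of $v$ starts at $0$, and the only branch point of this set is $s_*$. So the arc either ends at $s_*$ or reaches $\partial D$ first. Suppose the latter. Parametrize it as $s(\vartheta)$, $0\le\vartheta\le1$, with $s(0)=0$, $s(1)\in\partial D$, and $s(\vartheta)\in D\setminus\{0,s_*\}$ in between. On $\mathbb C$ define
$$\Phi_\vartheta(z)=u(z)-\operatorname{Re}(s(\vartheta)z).$$
Near the origin, $\Phi_\vartheta(z)=\operatorname{Re}((s_*-s(\vartheta))z)+O(|z|^2)$. Hence there are $c>0$ and points $z_\vartheta$ close to $0$, continuous in $\vartheta$, with $\Phi_\vartheta(z_\vartheta)\ge2c$. Let $O_\vartheta$ be the component of $\{\Phi_\vartheta>0\}$ that contains $z_\vartheta$, and put
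$$J=\{\vartheta\in(0,1]: O_\vartheta\text{ is unbounded}\}.$$

*Step 1: $1\in J$.* By (3.1) and $v(s(1))=0$, we have $\Phi_1\le0$ on $F$. Outside $F$ the function $\Phi_1$ is subharmonic. So $\{\Phi_1>0\}$ has no bounded component.

*Step 2: $J$ is open in $(0,1]$.* Write $s=s(\vartheta)\ne0$. The half-plane $\operatorname{Re}(sz)<-m/2$ lies in $\{\Phi_\vartheta>0\}$, and this set lies in $\operatorname{Re}(sz)<m/2$. For large $|z|$, $\Phi_\vartheta$ increases in the direction $-\bar s$. Hence $\vartheta\in J$ exactly if a path in $\{\Phi_\vartheta>0\}$ joins $z_\vartheta$ to the first half-plane. Such a path persists under small changes of $\vartheta$.

*Step 3: if $\vartheta\in J$ and $\vartheta<1$, then $z_\vartheta$ can be joined to infinity within $\{\Phi_\vartheta\ge2c\}$.* Write $\Phi=\Phi_\vartheta$. Since $s\in D\setminus\{0\}$, there is a unique $\zeta_0\in\partial F$ with $s=\lambda\tau(\zeta_0)$ and $0<\lambda<1$. This point is a strict local maximum of $\Phi$. Indeed, it is the strict maximum on $F$, and the outer normal derivative $-(1-\lambda)|\tau(\zeta_0)|$ is negative. As $\Phi$ is odd, $-\zeta_0$ is a strict local minimum.

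The gradient of $\Phi$ is $-\bar s$ inside $\pm F$ and $\overline{\tau-s}$ in $\Omega$. It vanishes only at $\pm\zeta(s)$, where $\Phi=\pm v(s)=0$. On $\partial\Omega$, the segment between the two one-sided gradients contains $0$ only at $\pm\zeta_0$. Near every point other than these four, $\Phi$ therefore increases at a positive rate in some fixed direction. A partition of unity gives a Lipschitz vector field that vanishes exactly at the four points and equals $-\bar s$ for large $|z|$, such that $\Phi$ increases strictly along its nonconstant orbits.

An orbit that starts in $O_\vartheta\setminus\{-\zeta_0\}$ cannot converge to $\pm\zeta(s)$ or to $-\zeta_0$. So it either converges to $\zeta_0$ or escapes to infinity with $\Phi\to\infty$. The first alternative is an open condition on the starting point, because $\zeta_0$ is a strict local maximum. The second is open as well, because it holds as soon as $\Phi$ exceeds $\Phi(\zeta_0)$ on the orbit. The set $O_\vartheta\setminus\{-\zeta_0\}$ is connected, and by Step 2 it contains points with $\Phi>\Phi(\zeta_0)$. So all its orbits escape, in particular that of $z_\vartheta$.

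*Step 4.* Let $\vartheta_0<1$ be the least number with $(\vartheta_0,1]\subset J$. As $\vartheta\downarrow\vartheta_0$, we have $\Phi_\vartheta\to\Phi_{\vartheta_0}$ locally uniformly. By Step 3, $z_{\vartheta_0}$ can be joined to every large circle within $\{\Phi_{\vartheta_0}\ge c\}$. For $\vartheta_0=0$ this contradicts $u(\infty)=0$. For $\vartheta_0>0$ it gives $\vartheta_0\in J$, and Step 2 contradicts the minimality of $\vartheta_0$. $\square$

### 4.2. The optimal rate

**Theorem 10.** *Let $E,E'$ be compact convex sets, neither a single point, with $0\notin E+E'$. Put $F=\frac12(E+E')$. Then, with complex times and weights allowed,*
$$\lim_{N\to\infty}\varepsilon_N(E+E')^{1/N}=e^{-m(F)},\qquad\text{and}\qquad m(F)\le m(E,E').$$

*Proof.* By convexity, $E+E'=F+F$. Theorem 1 for the pair $F,F$ gives the lower bound for the limit. For the upper bound, approximate $F$ from outside as in the proof of Theorem 8, and apply Lemma 9 and Theorem 7. Finally, Theorem 1 for the pair $E,E'$ shows that the limit is at least $e^{-m(E,E')}$. $\square$

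Exact quadrature thus converges as ADI would if both sets were replaced by their average. It matches ADI whenever $E'$ is a translate of $E$. For discs with radii $r,r'$ whose centres have a sum of modulus $d>r+r'$, the classical formula for the modulus gives
$$\cosh m(E,E')=1+\frac{d^2-(r+r')^2}{2rr'},\qquad \cosh m(F)=1+\frac{2\,(d^2-(r+r')^2)}{(r+r')^2}.$$
Here the two rates agree exactly if $r=r'$.

**Remark 11.** For convex sets the upper bounds do not need normality. If $E$ and $E'$ contain the numerical ranges of $-A$ and $B$, then $E+E'$ contains the numerical range of $\mathcal S$. By the Crouzeix–Palencia theorem [5], the Frobenius norm of the residual is at most $(1+\sqrt2)\|\rho\|_{E+E'}\|f\|\|g\|$.

## 5. Conclusion

Exact time integration cannot improve the worst-case rate that the residual-preserving methods of [1] reach with optimal parameters. For Lyapunov equations on admissible sets, stable rules equal this rate precisely when the set is convex. On other admissible sets they lose a factor that grows exponentially in $N$, so there it pays to preserve the invariant and leave the trajectory. For Sylvester equations on convex sets, the best rate depends only on the Minkowski sum of the two sets.

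Two questions are left open. We have not excluded that complex or negative times, or exponentially large weights, recover the ADI rate on some nonconvex set, although by Remark 4 they cannot do so on all of them. We also do not know whether $m(F)=m(E,E')$ in Theorem 10 forces $E'$ to be a translate of $E$.
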